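# The Memory Required for Minimax Adaptive Control of Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far past data can be compressed in minimax adaptive control of positive linear systems, for deterministic state feedback with input constraint $|u|\le Ex$ and an $\ell_1$-gain criterion. With quadratic costs, one covariance matrix suffices for every compact model set. The known $\ell_1$ solution instead keeps one history variable per model, and we show that this is essentially unavoidable. For every $M\ge5$, we construct $M$ plants with 29 states and 4 inputs on which every optimal continuous or semialgebraic controller has order at least $M-4$. The same bound holds for the dimension of a continuously updated sufficient history variable. For every $d\ge1$, we construct one compact model set with $6d+23$ states on which no such controller is optimal, and on which a gain within a factor $1+\varepsilon$ of the optimum requires $\Omega(\varepsilon^{-d/(d+2)})$ bits. Conversely, for every compact model set with finite optimal gain and strictly positive stage cost, a model independent history variable of $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ bits suffices. The supremum of the memory exponent over such model sets is therefore exactly one.

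## 1 Introduction

An adaptive controller acts on a summary of its past observations. In the minimax framework of [2], where an adversary selects the plant and the disturbances, this summary is the state of a dynamic game. For quadratic costs, Rantzer [3, Theorem 1] showed that the covariance matrix of the data is sufficient for optimal control over any compact model set. Its size does not depend on the number of models, and it underlies recent explicit solutions for continua of plants [4, 5].

For positive systems, linear costs are natural, and the minimax problem for a known plant has a linear value function [8]. Bencherki and Rantzer [1] recently treated the adaptive version. Their optimal controller stores the accumulated $\ell_1$ prediction error of each candidate plant. Since this is impractical for a continuum of plants, they ask for model independent history variables analogous to the covariance matrix [1, Section 6, item (2)].

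We answer this question in both directions. Under the regularity conditions specified below, no exact analogue exists, even for stable plants of fixed dimension. An approximate analogue does exist, namely a rounded window of raw data. In the worst case, no other scheme improves on its memory exponent.

### 1.1 Contributions

*(C1). Finite model sets.* With 29 states, 4 inputs, and matrices and gain bounded independently of $M$, a set of $M$ plants can require $M-4$ real history variables (Theorem 1). This holds for continuous controllers, semialgebraic controllers and sufficient history variables. The $M$ variables of [1] are thus optimal in the worst case, up to an additive constant.

*(C2). Compact model sets.* On one fixed set, exact optimality is impossible in these classes. Accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-d/(d+2)})$ bits, with no regularity assumption on the controller (Theorem 2).

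*(C3). A model independent history variable.* Whenever the optimal gain is finite and the stage cost is strictly positive, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ bits suffice (Theorem 3).

### 1.2 Organisation

Section 2 formulates the problem, and Section 3 constructs the plants. Sections 4 and 5 state the lower and upper bounds, and Section 6 concludes. The lemmata are proved in Appendix A and the theorems in Appendix B.

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the $\ell_1$-norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean counterparts, and $(z)_+=\max\{z,0\}$. Absolute values and inequalities are elementwise.

We use two classical facts. By the Borsuk–Ulam theorem, a continuous map from the sphere $S^N$ to $\mathbb R^N$ identifies two antipodal points [14]. By cell decomposition, a semialgebraic map on a cube is continuous on a nonempty open subset [15].

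## 2 Problem formulation

### 2.1 Positive system class

As in [1, Section 5], consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad |u_t|\le Ex_t,$$
where $x_t\in\mathbb R^n_+$, $u_t\in\mathbb R^m$ and $E\ge0$. The unknown pair $(A,B)$ lies in a compact set $\mathcal M$. Any disturbance that keeps $x_{t+1}\ge0$ is admissible. The stage cost is $c(x,u)=s^\top x+r^\top u$.

**Assumption 1.** Every $(A,B)\in\mathcal M$ satisfies $A\ge|B|E$, and $s-E^\top|r|\ge\mathbf 1$.

The first condition is equivalent to $Ax+Bu\ge0$ for all admissible $(x,u)$. The second is a normalisation of $s>E^\top|r|$, and gives $c(x,u)\ge\|x\|$.

Policies are causal and deterministic. A policy *has gain $\gamma$* on $\mathcal M$ if, from $x_0=0$,
$$\sum_{t=0}^Tc(x_t,u_t)\le\gamma\sum_{t=0}^T\|w_t\|\tag{2.1}$$
for all $T$, all plants in $\mathcal M$ and all admissible disturbances. Equivalently, its cost from the origin in [1, Problem 1], with penalty $\gamma\mathbf 1$, is zero. The infimum of the achievable gains is $\gamma_\star(\mathcal M)$. A policy with this gain is *optimal*.

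### 2.2 Controllers with limited memory

A *controller* is a policy of the form
$$u_t=\eta_t(x_t,h_t),\qquad h_{t+1}=F_t(h_t,x_t,u_t,x_{t+1}),\qquad h_t\in\mathcal H,\tag{2.2}$$
with $h_0$ fixed. The maps may depend on $\mathcal M$. The clock and the current state are not counted as memory.

**Definition 1.** The controller *uses $b$ bits* if $|\mathcal H|\le2^b$. It is *continuous*, respectively *semialgebraic*, *of order $N$* if $\mathcal H\subseteq\mathbb R^N$ and all $F_t,\eta_t$ are continuous, respectively semialgebraic.

The semialgebraic class includes switching laws such as the certainty equivalence policy of [1]. Some regularity is needed for real-valued memory, since one real number can encode a whole history. The next notion leaves the feedback law unrestricted and asks instead for the property supplied by dynamic programming.

**Definition 2.** Suppose that an optimal policy exists. Continuous updates $F_t$ with $\mathcal H\subseteq\mathbb R^N$ define a *sufficient history variable of dimension $N$* if there are maps $\eta_t$ with the following property. Following any optimal policy before any given time, and $u_t=\eta_t(x_t,h_t)$ from that time on, gives an optimal policy. Here $h_t$ is updated throughout.

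The variables of [1],
$$Z_t(A,B)=\gamma\sum_{\tau<t}\|x_{\tau+1}-Ax_\tau-Bu_\tau\|,\tag{2.3}$$
are sufficient in this sense for finite $\mathcal M$, with $N=|\mathcal M|$. See Remark 2.

### 2.3 Connections to existing results

Information states in minimax control are infinite-dimensional in general [7]. Finite-dimensional ones are constructed in [1, 3, 4, 6]. We know of no earlier lower bound on controller memory for the present problem.

Space lower bounds are known for data structures that approximate sums such as (2.3) [9], and for prediction with expert advice [10]. Communication lower bounds for stochastic adaptive LQR appear in [11]. These results do not settle our question. A controller need not evaluate (2.3), and it may be able to forget any data that the adversary paid too much to produce. Our main task is to make a long record free for the adversary and indispensable to the controller, while the dimension and the gain stay fixed.

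Several tools are borrowed. Isolating data points by small caps of a curved set is familiar from convex approximation and sketching; compare [9]. The use of antipodal points against continuous encoders follows [12]. The upper bound combines the value function of [1, 3] with exponential forgetting [13].

## 3 Construction of the plants via budget games

### 3.1 From budget games to positive systems

In a *budget game*, the adversary shows $y_t\in\mathbb R^k_+$ at times $t=1,2,\dots$, and the controller answers with $\bar u_t\in\mathbb R^{\bar m}$ satisfying $|\bar u_t|\le E_0y_t$. Here $E_0\ge0$, the sequence $y$ is finitely supported, and $y_t=0$ for $t\le0$. Each index $\theta\in\Theta$ has a *budget*
$$\Phi_\theta=\sum_t\varphi_\theta(y_t,y_{t-1},\bar u_t),\qquad \varphi_\theta(\zeta)=\|G_\theta\zeta\|+g_\theta^\top\zeta .\tag{3.1}$$
The matrices $G_\theta$ have $k'$ rows, and the family $(G_\theta,g_\theta)$ is bounded. A causal strategy *wins* if $\Phi_\theta\ge0$ for all $\theta$ and all $y$.

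Choose $C\ge1$ such that
$$\|G_\theta\zeta\|+|g_\theta^\top\zeta|\le C(\|y\|+\|y'\|)\tag{3.2}$$
for all $\theta$ and all $\zeta=(y,y',\bar u)$ with $y,y'\ge0$ and $|\bar u|\le E_0y$. Put
$$\gamma=(k'+14)C,\qquad \kappa=1+k'C/\gamma+5C\le7C.$$
Set $\beta_\theta=1$ for $\theta\in\Theta$. Add one index $0$ with $G_0=0$, $g_0=0$ and $\beta_0=-1/3$.

The plant $(A_\theta,B_\theta)$ has state $x=(x^1,\dots,x^6)$, with block sizes $k,k,k',1,1,1$. Its input $u=(\bar u,u^0)$ is constrained by $|\bar u|\le E_0x^1$ and $|u^0|\le x^4$. With $\zeta=(x^1,x^2,\bar u)$ and $\nu=C\mathbf 1^\top(x^1+x^2)$, define
$$A_\theta x+B_\theta u=\begin{bmatrix}0\\ x^1\\ (\nu\mathbf 1+G_\theta\zeta)/\gamma\\ 2\nu\\ \big((\gamma-2\kappa)\mathbf 1^\top x^1+\nu-g_\theta^\top\zeta+x^4-\beta_\theta u^0\big)/\gamma\\ (\gamma-1)x^5\end{bmatrix}.\tag{3.3}$$

Let $\mathcal M$ be the closure of this bounded family, and take $s=\mathbf 1$, $r=0$. By (3.2), the vector (3.3) is nonnegative for admissible $(x,u)$, so Assumption 1 holds.

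**Lemma 1.** The plants (3.3) have the following properties.

*(i)* No policy has gain below $\gamma$ on any single plant in $\mathcal M$.

*(ii)* If the budget game has a winning strategy, then some policy has gain $\gamma$ on $\mathcal M$.

*(iii)* To each $y$ corresponds a state sequence $x[y]$, in which $x_t^1=y_t$ and $x_t$ is a fixed linear function of $y_t,\dots,y_{t-4}$, with the following property. If $\varepsilon\ge0$ and a policy has gain $(1+\varepsilon)\gamma$ on the plants $0$ and $\theta\in\Theta$, then its inputs along $x[y]$ satisfy
$$\Phi_\theta\ge-4\varepsilon\sum_t\|x_t\|.$$

*Proof.* See Appendix A.1.

### 3.2 A game that requires a delay line

Fix $d\ge1$. For each integer $q\ge7$, set
$$P=q^d,\quad \rho=2^{-1/P},\quad \Delta=q^{-2},\quad K_q=\lfloor(P-5)/2\rfloor,\quad D=K_q+4,$$
so that $D+K_q<P$. Consider the curve in $\mathbb R^{2d+3}$ given by
$$\chi(t)=\rho^t\Big(1,\ \rho^t,\ \rho^{2t},\ \big(\cos\tfrac{2\pi t}{q^i},\ \sin\tfrac{2\pi t}{q^i}\big)_{i=1}^d\Big).$$
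It satisfies $\chi(t+1)=R\chi(t)$ for a block diagonal matrix $R$ with $\|R\|_2\le1$. For $0\le j<P$, put
$$a_j=\Big(d+1,\ -2\rho^{-j},\ \rho^{-2j},\ \big(-\cos\tfrac{2\pi j}{q^i},\ -\sin\tfrac{2\pi j}{q^i}\big)_{i=1}^d\Big).$$
Then $\|a_j\|_2\le d+6$ and
$$a_j^\top\chi(t)=\rho^t\Big[(1-\rho^{t-j})^2+\sum_{i=1}^d\Big(1-\cos\tfrac{2\pi(t-j)}{q^i}\Big)\Big].$$
Consequently, for integers $t\ge0$,
$$a_j^\top\chi(j)=0,\qquad a_j^\top\chi(t)\ge2\Delta\rho^t\quad(t\ne j).\tag{3.4}$$
Indeed, if $P\nmid t-j$, the least $i$ with $q^i\nmid t-j$ contributes at least $1-\cos(2\pi/q)\ge8/q^2$ to the bracket. Otherwise $t\ge j+P$, and the square contributes at least $1/4$.

The adversary's vector is $y=(p,\ell,o,v,\tilde\xi)\in\mathbb R_+^{2d+7}$, with four scalar entries followed by $\tilde\xi\in\mathbb R_+^{2d+3}$. It encodes a signed vector $\xi$ through $\xi^i=\tilde\xi^i$ for $i\le3$ and $\xi^i=\tilde\xi^i-\tilde\xi^1$ for $i>3$. The controller chooses $\bar u=(e-\xi^1,f,\alpha)$ subject to
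$$0\le e\le2\xi^1,\qquad |f|\le p,\qquad|\alpha|\le p.$$
These constraints have the form $|\bar u|\le E_0y$.

Let $\Lambda=(2d+15)(d+3)$, and let a prime denote the previous value of a signal. The budget increments are
$$\begin{aligned}
\varphi_\ast&=v-e,\\
\varphi_\sigma&=4|o-(1+\sigma)p'|+\sigma f-\alpha,\qquad\sigma=\pm1,\\
\varphi_{q,j}&=\big(\Delta(\xi^1-v)-a_j^\top\xi\big)_++\big(\Delta e-a_{D+j}^\top\xi\big)_+-\Delta\rho^jp\\
&\qquad+4|\ell-p/q|+\Lambda\|\xi-R\xi'-p\chi(0)\|+\Lambda\alpha,
\end{aligned}\tag{3.5}$$
where $q\ge7$ and $1\le j\le K_q$. Since $(z)_+=(|z|+z)/2$, they have the form (3.1) with $k'=2d+6$, after padding with zero rows. Their coefficients are bounded uniformly in $q$ and $j$.

Denote the resulting compact model set by $\mathcal M_d$. It has $n=6d+23$ states and $m=4$ inputs.

**Remark 1.** A pulse in $p$ starts the clock $\xi$, and $\ell$ announces $q$. The plant $(q,j)$ requires the value of $v$ at clock time $j$ to be matched by $e$ exactly $D$ steps later. The plant $\ast$ forbids spending more $e$ in total than the $v$ received. The plants $\pm1$ let the controller profit from every additional pulse, so that the adversary gains nothing by superposing clocks.

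**Lemma 2.** The game (3.5) has a winning strategy.

*Proof.* See Appendix A.2.

## 4 Lower bounds on the memory

We begin with finite model sets.

**Theorem 1.** There are constants $\gamma,\bar a$ and a matrix $E$ such that, for every $M\ge5$, there is a set of $M$ plants with the following properties.

*(i)* It has $n=29$, $m=4$ and $\|A\|,\|B\|\le\bar a$, and satisfies Assumption 1 with $s=\mathbf 1$, $r=0$. Its optimal gain is $\gamma$ and is attained.

*(ii)* Every optimal continuous or semialgebraic controller has order at least $M-4$.

*(iii)* Every sufficient history variable has dimension at least $M-4$.

*Proof.* See Appendix B.1.

The next result holds for a single model set, chosen before the accuracy.

**Theorem 2.** For each $d\ge1$, there are $c_0,\varepsilon_0>0$ such that the compact set $\mathcal M_d$, with $s=\mathbf 1$ and $r=0$, has the following properties.

*(i)* Its optimal gain $\gamma$ is attained, and equals the optimal gain of each of its plants when that plant is known.

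*(ii)* No continuous or semialgebraic controller of finite order is optimal, and no sufficient history variable has finite dimension.

*(iii)* Let $0<\varepsilon\le\varepsilon_0$, and let a controller have gain $(1+\varepsilon)\gamma$. If it uses $b$ bits, or is continuous of order $N$, then respectively
$$b\ge c_0\,\varepsilon^{-d/(d+2)},\qquad N\ge c_0\,\varepsilon^{-d/(d+2)}.$$

*Proof.* See Appendix B.2.

By *(i)*, ignorance of the plant does not raise the gain when memory is unlimited. The loss in *(iii)* is caused by the memory restriction.

## 5 A model independent history variable

Let $\mathcal M$ now be any compact set satisfying Assumption 1, on which some policy has gain $\gamma$. A single impulse shows that $\gamma\ge1$. Let $\bar a\ge1$ bound $\|A\|$ and $\|B\|$ on $\mathcal M$, as well as $\|E\|$ and the entries of $s$. For $0<\varepsilon\le1$, set
$$\lambda=1-\frac{\varepsilon}{12\bar a\gamma},\qquad L=\Big\lceil\frac{12\bar a\gamma}{\varepsilon}\ln\frac{36\bar a^2\gamma}{\varepsilon}\Big\rceil,\qquad\delta=\frac{\varepsilon}{24\bar a\gamma(2n+m)L}.$$

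The history variable is a matrix $X_t\in\mathbb R^{(2n+m)\times L}$, with $X_0=0$. On observing the column $\psi_t=(x_{t+1},x_t,u_t)$, it is updated as follows.

1. Prepend $\psi_t$ to $X_t$, delete the last column, and multiply by $\lambda$.
2. If $x_{t+1}=0$, or some entry exceeds $\|x_{t+1}\|/\delta$ in magnitude, reset $X_{t+1}=0$.
3. Otherwise, obtain $X_{t+1}$ by rounding every entry toward zero to a multiple of $\delta\|x_{t+1}\|$.

It suffices to store the integer matrix $X_t/(\delta\|x_t\|)$, taken as zero when $x_t=0$. Its entries have magnitude at most $\delta^{-2}$. The update depends on the model set only through $\bar a$ and $\gamma$.

**Theorem 3.** Under these assumptions, there is an admissible feedback law $u_t=\eta(x_t,X_t)$ such that
$$\sum_{t=0}^Tc(x_t,u_t)\le(1+\varepsilon)\gamma\Big(\|x_0\|+\sum_{t=0}^T\|w_t\|\Big)$$
for all $x_0\ge0$, all $T$, all plants in $\mathcal M$ and all admissible disturbances. The number of bits used is at most
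$$\big\lceil(2n+m)L\log_2(1+2\delta^{-2})\big\rceil=O\Big(\frac{(n+m)\bar a\gamma}{\varepsilon}\log^2\frac{(n+m)\bar a\gamma}{\varepsilon}\Big).$$

*Proof.* See Appendix B.3.

Let $b_{\mathcal M}(\varepsilon)$ be the least number of bits with which the gain $(1+\varepsilon)\gamma_\star(\mathcal M)$ is achievable.

**Corollary 1.** Over all problems satisfying Assumption 1, with compact $\mathcal M$ and finite optimal gain,
$$\sup_{\mathcal M}\ \limsup_{\varepsilon\to0}\frac{\log(1+b_{\mathcal M}(\varepsilon))}{\log(1/\varepsilon)}=1.$$
For fixed $n=6d+23$ and $m=4$, the supremum lies between $1-12/(n-11)$ and $1$.

*Proof.* For the upper bound, apply Theorem 3 with gain $(1+\varepsilon/3)\gamma_\star$ and accuracy $\varepsilon/3$. For the lower bound, apply Theorem 2 and note that $d/(d+2)=1-12/(n-11)$. ∎

## 6 Conclusion and future directions

The covariance matrix of quadratic minimax adaptive control has no exact counterpart for the $\ell_1$-gain of positive systems, in the sense of Definition 2. In the worst case, almost one history variable per model is necessary. For approximate optimality, a window of raw data has the best possible worst-case memory exponent. Several questions remain.

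*(1)* For fixed $n$, the exponent is determined only up to $O(1/n)$.

*(2)* Our plants are stable and designed for the lower bound. It would be useful to identify model classes for which much less memory suffices.

*(3)* Theorem 3 bounds the memory, but not the computation needed to evaluate $\eta$.

## A Auxiliary lemmata and their proofs

### A.1 Proof of Lemma 1

*Proof of (i).* A unit impulse in block 5 leaves no nonzero input available. It produces the total cost $1+(\gamma-1)=\gamma$.

For the other parts, we first derive an identity. Let $\pi=(\gamma\mathbf 1,\kappa\mathbf 1,\mathbf 1,2,\gamma,1)$. Comparing coefficients in (3.3) gives
$$\pi^\top x=\|x\|+\pi^\top A_0x\qquad(x\ge0).$$
Hence a finitely supported state sequence with $x_0=0$ satisfies
$$\sum_t\|x_t\|=\sum_t\pi^\top(x_{t+1}-A_0x_t).$$

Define the measured quantity $z_t=x^3_{t+1}-\nu_t\mathbf 1/\gamma$. For plant $\theta$, we have $\gamma w_t^3=\gamma z_t-G_\theta\zeta_t$. Therefore
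$$\begin{aligned}S_\theta&:=\gamma\sum_t\|w_t\|-\sum_t\|x_t\|\\&=\sum_t\Big(W_t+\|\gamma z_t-G_\theta\zeta_t\|-\mathbf 1^\top z_t+g_\theta^\top\zeta_t+\beta_\theta u_t^0\Big),\end{aligned}\tag{A.1}$$
where
$$W_t=\sum_{i\ne3}\big(\gamma\|w_t^i\|-(\pi^i)^\top w_t^i\big)\ge C\|w_t^2\|+|w_t^4|.$$

*Proof of (ii).* Choose $\bar u_t$ by applying the winning strategy to $y_t=x_t^1$. Set $u^0_0=0$ and
$$u^0_{t+1}=\min\{(\gamma+1)\|z_t\|,\ x^4_{t+1}\}.$$
To check (2.1), we may set $w_t=0$ for $t>T$. By the triangular form of (3.3) and of the input constraints, the state is then finitely supported. It thus suffices to show that $S_\theta\ge0$.

For $\theta=0$, (A.1) gives
$$S_0\ge\sum_t\big(\gamma-1-(\gamma+1)/3\big)\|z_t\|\ge0.$$

For $\theta\in\Theta$, we claim that
$$\|\gamma z_t-G_\theta\zeta_t\|-\mathbf 1^\top z_t+u^0_{t+1}\ge\|G_\theta\zeta_t\|-|w_t^4|.$$
If $u^0_{t+1}=(\gamma+1)\|z_t\|$, this follows from the triangle inequality. Otherwise $u^0_{t+1}=2\nu_t+w_t^4$. The claim then follows from $\|G_\theta\zeta_t\|\le\nu_t$ and $\|\gamma z_t-G_\theta\zeta_t\|\ge\|z_t\|-\nu_t$.

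Applying (3.2) with $y=0$ and $y'$ a coordinate vector shows that $\varphi_\theta$ is $C$-Lipschitz in its second argument. Since $x_t^2-y_{t-1}=w^2_{t-1}$, we obtain
$$S_\theta\ge\sum_t\varphi_\theta(\zeta_t)+C\sum_t\|w_t^2\|\ge\Phi_\theta\ge0.$$

Finally, fix any nonnegative state sequence. It determines the inputs, and $w_t=x_{t+1}-Ax_t-Bu_t$ is continuous in $(A,B)$. Thus (2.1) extends to the closure of the family.

*Proof of (iii).* Define $x[y]$ by $x_0=0$ and
$$x_{t+1}=A_0x_t+\big(y_{t+1},\,0,\,0,\,0,\,(\nu_t+x_t^4)/\gamma,\,0\big).$$
Its six blocks are nonnegative and depend linearly on $y$, with delays at most $0,1,2,2,3,4$ respectively.

Along this sequence, $z_t=0$. For every plant and every admissible input, we also have $w_t^1\ge0$, $w_t^2=0$, $w_t^4=w_t^6=0$, and
$$\gamma w_t^5=\nu_t+x_t^4+g_\theta^\top\zeta_t+\beta_\theta u_t^0\ge0.$$
Hence $W_t=0$, and (A.1) becomes
$$S_\theta=\Phi_\theta+\sum_tu_t^0,\qquad S_0=-\tfrac13\sum_tu_t^0.$$
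The inputs are the same for both plants, because the observed states are the same. The gain bound gives $S_\theta,S_0\ge-\varepsilon\sum_t\|x_t\|$. The result follows from $\Phi_\theta=S_\theta+3S_0$. ∎

### A.2 Proof of Lemma 2

*The strategy.* Let $\bar p_t=\sum_{\tau<t}p_\tau$. Let $\hat\sigma_t$ be the sign of $\sum_{\tau\le t}(o_\tau-p_{\tau-1})$, with the sign of zero taken as $+1$. Set
$$\alpha_t=\min\{p_t,\bar p_t\},\qquad f_t=\hat\sigma_t\alpha_t.$$

Call $t_0$ a *start* if $p_{t_0}>\bar p_{t_0}$. At a start, discard any earlier schedule and look for an integer $q\ge7$ with
$$|\ell_{t_0}-p_{t_0}/q|<p_{t_0}/(4q^2).\tag{A.2}$$
There is at most one, since $1/q-1/(q+1)\ge1/(2q^2)$. If there is one, schedule
$$e_{t_0+D+j}=\min\{v_{t_0+j},\ 2\xi^1_{t_0+D+j}\},\qquad1\le j\le K_q.$$
At all unscheduled times, put $e_t=0$. This strategy is causal and admissible.

*The budget $\Phi_\ast$.* Each nonzero $e_t$ is bounded by an earlier $v_\tau$, and no $\tau$ is used twice. Hence $\Phi_\ast\ge0$.

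*The budgets $\Phi_\sigma$.* We have
$$\Phi_\sigma=4\sum_t|o_t-(1+\sigma)p_{t-1}|-2\sum_{t:\ \hat\sigma_t\ne\sigma}\alpha_t.$$
Suppose that the second sum is nonzero, and let $t$ index its last nonzero term. That sum is at most $\bar p_t+\alpha_t\le2\bar p_t$. Since $\hat\sigma_t\ne\sigma$, the first sum is at least
$$\sum_{\tau\le t}\big(p_{\tau-1}-\sigma(o_\tau-p_{\tau-1})\big)\ge\bar p_t.$$
Hence $\Phi_\sigma\ge0$.

*The budgets $\Phi_{q,j}$.* Under this strategy, the only negative term of $\varphi_{q,j}$ is $-\Delta\rho^jp$. We may therefore assume that $p\not\equiv0$. Let $t_0$ be the last start, and put
$$p^\circ=p_{t_0},\qquad Q'=\sum_{t\ne t_0}p_t,\qquad Q=\sum_t\|\xi_t-R\xi_{t-1}-p_t\chi(0)\|.$$
We have $\alpha_{t_0}=\bar p_{t_0}$ and $\alpha_t=p_t$ for $t>t_0$, so $\sum_t\alpha_t\ge Q'$. The negative terms total at most $\Delta\rho^jp^\circ+Q'$ in magnitude.

If (A.2) fails for this $q$, then $4|\ell_{t_0}-p^\circ/q|\ge\Delta p^\circ$. Hence $\Phi_{q,j}\ge(\Lambda-1)Q'\ge0$.

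Otherwise, the schedule for $q$ runs to completion. Since $\|R\|_2\le1$ and $\|\chi(0)\|_2=\sqrt{d+3}$,
$$\|\xi_{t_0+\tau}-p^\circ\chi(\tau)\|_2\le\bar Q:=Q+\sqrt{d+3}\,Q'\qquad(\tau\ge0).$$
Write $v^\circ=v_{t_0+j}$. By (3.4), the first positive part of $\varphi_{q,j}$ at time $t_0+j$ is at least
$$\Delta(\rho^jp^\circ-v^\circ)_+-(d+7)\bar Q.$$
Since $2\rho^D\ge1$, we have $e_{t_0+D+j}\ge\min\{v^\circ,\rho^jp^\circ\}-2\bar Q$. The second positive part at time $t_0+D+j$ is therefore at least
$$\Delta\min\{v^\circ,\rho^jp^\circ\}-(d+8)\bar Q.$$
These two bounds add up to $\Delta\rho^jp^\circ-(2d+15)\bar Q$. Thus
$$\Phi_{q,j}\ge\Lambda Q+(\Lambda-1)Q'-(2d+15)\bar Q\ge0.\qquad∎$$

### A.3 Near-optimal policies reproduce the data

Fix a policy, $q\ge7$, $1\le K\le K_q$ and $T\ge P$. For $\omega\in[0,\frac12]^K$, define a *test sequence* $y$ by
$$p_1=1,\quad\ell_1=1/q,\quad o_2=1+\sigma,\quad v_{1+j}=\omega_j\ \ (1\le j\le K),\quad\xi_{1+\tau}=\chi(\tau)\ \ (0\le\tau\le T),$$
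with all other values zero. The corresponding vectors $\tilde\xi_t$ are nonnegative.

Choose $\sigma\in\{\pm1\}$ so that $\sigma f_1\le0$ along $x[y]$. This is possible, with $\sigma$ independent of $\omega$, because $f_1$ depends only on $y_1$. Let $\hat\omega_j=e_{1+D+j}$ be the policy's response along $x[y]$. By causality, it does not depend on $T$.

**Lemma 3.** There is a constant $C_d$ with the following property. If $\varepsilon\ge0$ and the policy has gain $(1+\varepsilon)\gamma$ on the $K+4$ plants
$$0,\ \ast,\ +1,\ -1,\ (q,1),\dots,(q,K),\tag{A.3}$$
then $\|\hat\omega-\omega\|\le C_dK\varepsilon q^{d+2}$ for every $\omega\in[0,\frac12]^K$.

*Proof.* Since $1/(1-\rho)\le2P$, we have $\sum_t\|y_t\|=O(P)$, with a constant depending only on $d$. By Lemma 1*(iii)*, the budget of every nonzero index in (A.3) is at least $-\varepsilon'$. Here $\varepsilon'=C'\varepsilon P$, and $C'$ depends only on $d$.

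The inputs $f_t,\alpha_t$ vanish for $t\ne1$. Hence $\Phi_\sigma=\sigma f_1-\alpha_1$, which gives $\alpha_1\le\varepsilon'$. Since $e_t\ge0$, the bound on $\Phi_\ast$ gives $\sum_j(\hat\omega_j-\omega_j)\le\varepsilon'$.

By (3.4) and $e_{1+\tau}\le2\rho^\tau$, the two positive parts of $\varphi_{q,j}$ vanish except at times $1+j$ and $1+D+j$, respectively. Using $\omega_j\le\frac12\le\rho^j$, we get
$$\Phi_{q,j}=\Delta(\hat\omega_j-\omega_j)+\Lambda\alpha_1+\Lambda\|\chi(T+1)\|.$$
Letting $T\to\infty$ gives $\omega_j-\hat\omega_j\le(1+\Lambda)\varepsilon'/\Delta$. Therefore
$$\|\hat\omega-\omega\|=\sum_j(\hat\omega_j-\omega_j)+2\sum_j(\omega_j-\hat\omega_j)_+\le\varepsilon'+2K(1+\Lambda)\varepsilon'q^2.\qquad∎$$

Suppose now that the inputs obey (2.2) from time $D+2$ on, and let $H(\omega)=h_{D+2}$. The data $\omega$ occur in $y$ no later than time $K+1$. By Lemma 1*(iii)*, the states $x_t$ with $t\ge D+2=K_q+6$ do not depend on $\omega$. Hence there is a map $\Psi$ with
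$$\hat\omega=\Psi(H(\omega)).\tag{A.4}$$

## B Proofs of main results

### B.1 Proof of Theorem 1

Take $d=1$, $K=M-4$ and $q=2K+5$, and use the plants (A.3). They lie in the fixed compact set $\mathcal M_1$, so Lemmata 1 and 2 give *(i)*.

For an optimal controller, Lemma 3 gives $\hat\omega=\omega$. By (A.4), the map $H:[0,\frac12]^K\to\mathbb R^N$ is injective. The test states are affine in $\omega$, so $H$ is continuous or semialgebraic whenever the controller is. In either case, $H$ is continuous on some ball. Applying the Borsuk–Ulam theorem to a sphere in that ball gives $N\ge K$. This proves *(ii)*.

For *(iii)*, follow the optimal policy of Appendices A.1 and A.2 before time $D+2$, and the law of Definition 2 from then on. The combined policy is optimal, so $H$ is again injective. Along a test sequence, the inputs before time $D+2$ satisfy $e=f=\alpha=u^0=0$, and so do not depend on $\omega$. Continuity of the $F_t$ therefore makes $H$ continuous, and $N\ge K$ as before. ∎

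### B.2 Proof of Theorem 2

Part *(i)* follows from Lemmata 1 and 2. The argument of Appendix B.1 applies to $\mathcal M_d$ and gives $N\ge K_q$ for every $q$. This proves *(ii)*.

For *(iii)*, take $q=\lfloor(24C_d\varepsilon)^{-1/(d+2)}\rfloor$ and $K=K_q$. For small $\varepsilon$, we have $q\ge7$ and
$$K\ge q^d/14=\Omega(\varepsilon^{-d/(d+2)}).$$
Lemma 3 and (A.4) give
$$\|\Psi(H(\omega))-\omega\|\le K/24\qquad\text{for all }\omega\in[0,\tfrac12]^K.\tag{B.1}$$

*Controllers with $b$ bits.* By (B.1), at most $2^b$ $\ell_1$-balls of radius $K/24$ cover a cube of volume $2^{-K}$. Each ball has volume $(K/12)^K/K!\le4^{-K}$, since $K!\ge(K/3)^K$. Hence $b\ge K$.

*Continuous controllers.* We may assume that $N<K$. For $z\in S^N$, the polynomial $\Pi_z(j)=\sum_{i=0}^Nz_ij^i$ has at most $N$ zeros. The $(N+1)$-st smallest of $|\Pi_z(1)|,\dots,|\Pi_z(K)|$ is thus positive and continuous in $z$. Let $\vartheta>0$ be its minimum over the sphere, and put
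$$\omega_j(z)=\tfrac14+\tfrac14\operatorname{sat}\big(\Pi_z(j)/\vartheta\big),$$
where $\operatorname{sat}$ clips to $[-1,1]$. At least $K-N$ entries saturate, so
$$\|\omega(z)-\omega(-z)\|\ge(K-N)/2.$$
The Borsuk–Ulam theorem gives $z$ with $H(\omega(z))=H(\omega(-z))$. Then (B.1) yields $(K-N)/2\le K/12$, that is, $N\ge5K/6$. ∎

### B.3 Proof of Theorem 3

For a bounded function $Z$ on $\mathcal M$ and $x_0=x$, define
$$V(x,Z)=\inf_\mu\ \sup\Big\{\sum_{t<T}\big(c(x_t,u_t)-\gamma\|x_{t+1}-Ax_t-Bu_t\|\big)-Z(A,B)\Big\}.$$
The infimum is over policies. The supremum is over $T\ge0$, $(A,B)\in\mathcal M$ and $x_1,x_2,\ldots\ge0$. We use four properties.

*(V1)* We have $V(x,Z)\ge-Z(A,B)$ for every plant, and $V(x,0)\le\gamma\|x\|$. For the first bound, take $T=0$. For the second, use a policy with gain $\gamma$ and regard $x$ as a first disturbance applied at the origin.

*(V2)* The function $V$ is $1$-Lipschitz in $Z$ for the supremum norm, and positively homogeneous in $(x,Z)$. Both facts follow from the definition.

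*(V3)* We have $V(x,\lambda Z)\le\lambda V(x,Z)+2\bar a\gamma(1-\lambda)\|x\|$. Indeed, a policy for the initial state $\lambda x$ is also admissible from $x$. Using it from $x$ changes only the first summand, by at most $(\bar a+\bar a\gamma)(1-\lambda)\|x\|$. Now use $V(\lambda x,\lambda Z)=\lambda V(x,Z)$.

*(V4)* There is an admissible input $u=\eta^\ast(x,Z)$ such that
$$c(x,u)+V(x_+,Z^+)\le V(x,Z)\qquad\text{for all }x_+\ge0,$$
where $Z^+(A,B)=Z(A,B)+\gamma\|x_+-Ax-Bu\|$. To see this, split a policy into its first input and its continuation. This shows that the infimum over $u$ of $c(x,u)+\sup_{x_+}V(x_+,Z^+)$ is at most $V(x,Z)$. By (V2), that function is Lipschitz in $u$, so it attains its infimum on the compact input set.

*The controller.* Let $X_t^{(i)}$ be column $i$ of $X_t$, and set
$$\hat Z_t(A,B)=\gamma\sum_{i=1}^L\big\|[\,I\ \ {-A}\ \ {-B}\,]X_t^{(i)}\big\|,\qquad u_t=\eta^\ast(x_t,\hat Z_t).$$

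Let $(A_\star,B_\star)$ be the true plant, and put $U(x,Z)=V(x,Z)+Z(A_\star,B_\star)$. Then $U\ge0$, and $U$ is $2$-Lipschitz in $Z$. Write $U_t=U(x_t,\hat Z_t)$ and $U_t^+=U(x_{t+1},\hat Z_t^+)$. By (V4),
$$c(x_t,u_t)-\gamma\|w_t\|\le U_t-U_t^+.\tag{B.2}$$

*The loss from one update.* Put $\psi_t=0$ for $t<0$. Rounding toward zero ensures that $|X_t^{(i)}|\le\lambda^i|\psi_{t-i}|$.

Suppose first that there is no reset. By (V3) and $U\ge0$, multiplication by $\lambda$ increases $U$ by at most $2\bar a\gamma(1-\lambda)\|x_{t+1}\|$. Deleting the last column changes the history function by at most $\bar a\gamma\lambda^L\|\psi_{t-L}\|$. Rounding changes it by at most $\bar a\gamma(2n+m)L\delta\|x_{t+1}\|$. Hence
$$U_{t+1}-U_t^+\le2\bar a\gamma\Big(\big(1-\lambda+(2n+m)L\delta\big)\|x_{t+1}\|+\lambda^L\|\psi_{t-L}\|\Big).$$

If there is a reset, (V1) gives instead
$$U_{t+1}-U_t^+\le\gamma\|x_{t+1}\|\le\gamma\delta\sum_{i=0}^{L-1}\|\psi_{t-i}\|.$$

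*Summation.* We have $\sum_{t<T}\|\psi_t\|\le3\bar a\sum_{t\le T}\|x_t\|$. Therefore
$$\sum_{t<T}(U_{t+1}-U_t^+)\le\Big(2\bar a\gamma(1-\lambda)+6\bar a^2\gamma\lambda^L+4\bar a\gamma(2n+m)L\delta\Big)\sum_{t\le T}\|x_t\|.$$
Each of the three terms in parentheses is at most $\varepsilon/6$. Sum (B.2) over $t\le T$, and use $U_0\le\gamma\|x_0\|$, $U_T^+\ge0$ and $\|x_t\|\le c(x_t,u_t)$. This gives
$$\Big(1-\frac\varepsilon2\Big)\sum_{t\le T}c(x_t,u_t)\le\gamma\|x_0\|+\gamma\sum_{t\le T}\|w_t\|.$$
The gain bound follows from $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. The bit count follows because each of the $(2n+m)L$ stored integers takes at most $1+2\delta^{-2}$ values. ∎

**Remark 2.** The same properties show that (2.3) satisfies Definition 2. Under any policy with gain $\gamma$, the definition of $V$ gives $\sum_{\tau<t}c(x_\tau,u_\tau)+V(x_t,Z_t)\le0$. By (V4), this inequality persists after a switch to $\eta^\ast$. By (V1), it implies (2.1).
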